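\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Exp}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Thresholds for Finding and Certifying\\
the Zeros of the LASSO}
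\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many products with the design matrix and its
transpose are needed to find the zeros of a LASSO solution, and how
many are needed to prove that they are zeros. The design is Gaussian,
with \(m\) rows and \(p\) columns in fixed proportion, and the solution
has about \(\theta m\) nonzero entries. Put
\(\ell_p=\log p/\log(1/\theta)\). Over all adaptive randomized
algorithms, the sharp thresholds are \(4\ell_p\) products for
identification, \(6\ell_p\) for certification under restricted
injectivity, and \(12\ell_p\) for certification without a rank
assumption. Below the identification threshold, no rank-free
certificate covers more than \(O(\log p)\) coordinates. The
certification lower bounds persist when the algorithm is told the
support. One quasi-Newton iteration attains all three thresholds, the
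last with the Gap Safe sphere. It also attains the optimal linear rate,
which is \(\theta^{1/4}\) per product.
\end{abstract}

\noindent\textbf{AMS classification.}
Primary 90C25; Secondary 90C60, 62J07, 65K05, 68Q17.

\section{Introduction}\label{sec:introduction}

The LASSO of Tibshirani \cite{Tibshirani} selects features through the
zeros of its solution. An iterative solver only approximates that
solution, so two tasks arise. One is to find the zeros. The other is to
prove, from what has been computed, that they are zeros. We show that
on a Gaussian design these tasks have different costs, and we compute
both to leading order.

Let \(B\in\R^{m\times p}\), \(b\in\R^m\), \(\lambda>0\), and
\(g(x)=\lambda\norm{x}_1\). The problem is to minimize
\begin{equation}\label{primal}
P(x)=g(x)+\tfrac12\norm{Bx-b}^2,\qquad x\in\R^p.
\end{equation}
Proximal gradient methods, explicit primal--dual schemes, and message
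passing read \(B\) through the products \(u\mapsto Bu\) and
\(v\mapsto B^\top v\). We count these products and place no
restriction on the computation between them.

Our starting point is the work of Saoud \cite{Saoud} on a primal--dual
flow for \eqref{primal}. It gives deadlines for permanent zeros under
restricted injectivity \cite[Theorem~4.2]{Saoud} and without a rank
assumption \cite[Proposition~4.3 and Theorem~5.3]{Saoud}. It also
records when each certificate first becomes available. In its stress
tests this happens well after the zeros have appeared. On the measured
data, the last false nonzero occurs at step \(67\), while the two
whole-set tests pass at steps \(150\) and \(220\). An obstruction is
proved there for one family of invariant balls
\cite[Proposition~5.8]{Saoud}. These findings raise two questions. Can
a better solver or a better certificate remove the delay? What is lost
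by giving up the rank assumption?

Finite identification is known for many methods \cite{Liang}. Nutini,
Schmidt, and Hare bound the identification index of the proximal
gradient method in terms of the smallest dual margin \cite{Nutini}.
D\'iaz, Izquierdo Lehmann, Lu, and Yang give bounds for primal--dual
methods without strict complementarity
\cite[Theorems~4.2 and~4.3]{Diaz}. Certificates for zeros go back to
safe screening \cite{ElGhaoui}. The Gap Safe sphere \cite{Fercoq},
\cite[Theorem~6]{Ndiaye} is the standard rank-free test, and Ndiaye,
Fercoq, and Salmon bound the number of iterations it needs
\cite{NdiayeComplexity}. Dual extrapolation can make it pass earlier
\cite{Massias}. These results are upper bounds for particular methods.
They do not say what every method must pay.

Lower bounds for randomized algorithms that use products are known for
eigenvalue problems and linear systems
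\cite{Simchowitz,Braverman,Derezinski,Chen}. On Gaussian least-squares
problems, the conjugate gradient rate is the square root of the aspect
ratio \cite{Paquette}. These results do not apply directly to
\eqref{primal}, where the relevant submatrix is selected by a solution
that depends on all of \(B\). Approximate message passing solves the
Gaussian LASSO to any fixed accuracy \cite{Donoho,BayatiRisk}.
Celentano, Montanari, and Wu bound the estimation error of first-order
methods with a fixed number of iterations \cite{Celentano}.
Identification requires polynomially small errors, and hence a number
of iterations that grows with \(p\).

We work in the standard Gaussian linear model with \(m/p\) fixed. The
support of the solution then has size about \(\theta m\), for an
explicit \(\theta\in(0,1)\). With \(\ell_p=\log p/\log(1/\theta)\),
Corollary~\ref{cor:thresholds} gives the following numbers of products,
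up to \(o(\log p)\).
\begin{center}
\begin{tabular}{lcc}
\hline
Task & Onset & All zeros\\
\hline
Find zeros, correctly with high probability & \(0\) & \(4\ell_p\)\\
Certify zeros under restricted injectivity & \(2\ell_p\) & \(6\ell_p\)\\
Certify zeros without a rank assumption & \(4\ell_p\) & \(12\ell_p\)\\
\hline
\end{tabular}
\end{center}
Before its onset, a certificate covers at most \(O(\log p)\)
coordinates. After it, all but \(o(p)\) of the zeros can be covered.
The lower bounds hold for every algorithm and every certificate in the
product model. The delay is therefore unavoidable, and giving up the
rank assumption doubles the cost. Rank-free certification begins
exactly when identification ends. Theorem~\ref{thm:resolution}
describes all intermediate budgets, and Theorem~\ref{thm:rate} gives
the optimal linear rate.

The lower bounds rest on an estimate for the span of the queries
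(Lemma~\ref{lem:span}). After \(N\) products it fails with probability
at most \(e^{-\kappa mN}\). This is small enough for a union bound over
all signed supports, which removes the dependence of the support on
\(B\). Explicit low-rank perturbations then defeat any premature
certificate.

The upper bounds use a proximal quasi-Newton iteration, in the sense of
\cite{Lee}. Its Hessian model is a Nystr\"om approximation, as in
\cite{Frangella}, plus the constant curvature \(1-\theta\) on the
unexplored subspace. This constant is the degrees-of-freedom factor
familiar from message passing and the debiased LASSO
\cite{Donoho,Miolane}. We control the iteration in the maximum norm for
a logarithmic number of steps.

Section~\ref{sec:preliminaries} fixes the model and collects auxiliary
estimates. Section~\ref{sec:thresholds} states the thresholds.
Section~\ref{sec:lower} proves the lower bounds, and
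Section~\ref{sec:upper} analyzes the iteration.
Section~\ref{sec:conclusions} reviews the scope of the results.

\section{Problem setting and preliminaries}\label{sec:preliminaries}

We write \(B_i\) for column \(i\) of \(B\), \(B_T\) for the columns
indexed by \(T\), and \(\norm u_0=|\supp u|\). Norms without a
subscript are Euclidean or operator norms. Soft thresholding is
\(\soft_\lambda(u)_i=\operatorname{sign}(u_i)(|u_i|-\lambda)_+\).
For every \(\rho>0\),
\begin{equation}\label{soft}
\xi\in\partial g(x)\quad\Longleftrightarrow\quad
\rho x=\soft_\lambda(\xi+\rho x).
\end{equation}
For a minimizer \(x_*\) of \eqref{primal}, put
\[
y_*=Bx_*-b,\qquad \xi_*=-B^\top y_*\in\partial g(x_*),\qquad
S=\supp x_*,\qquad \eta_i=\lambda-|\xi_{*,i}|.
\]
We call \(\eta_i\) the \emph{margin} of coordinate \(i\). The residual
\(y_*\) maximizes \(D(z)=-\ip bz-\norm z^2/2\) subject to
\(\norm{B^\top z}_\infty\le\lambda\). It is a projection of \(-b\), so
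it is unique and nonexpansive in \(b\). The additional loss weight in
\cite{Saoud} can be absorbed into \(\lambda\).

Throughout, \(p\to\infty\) with \(m/p=\delta\) and \(\lambda\) fixed.
The entries of \(B\) are independent \(N(0,1/m)\) variables, and
\[
b=Bx^\natural+w,\qquad w\sim N(0,\varsigma^2I_m),\qquad \varsigma>0.
\]
The entries of \(x^\natural\) are independent copies of a bounded
variable \(X\) with \(\Prob(X=0)>0\). The objects \(B,w,x^\natural\)
are independent, and \(x_*\) is almost surely unique. An event holds
\emph{with high probability} if its probability tends to one. Positive
constants \(c,C\) depend only on fixed parameters. A bound containing
\(p^{o(1)}\) or \(p^{-o(1)}\) means that, for each \(\eps>0\), it holds
with high probability with \(p^\eps\) or \(p^{-\eps}\) in that place.

We use the following known limits; see \cite{BayatiRisk} and
\cite[Proposition~3.1, Theorems~3.1, 3.2, and~F.1]{Miolane}. Let \(Z\)
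be standard normal and independent of \(X\). The equations
\[
X_*=\soft_{\lambda/(1-\theta)}(X+\tau Z),\qquad
\tau^2=\varsigma^2+\delta^{-1}\Exp(X_*-X)^2,\qquad
\theta=\delta^{-1}\Prob(X_*\ne0)
\]
have a unique solution with \(\tau>0\) and \(0<\theta<1\). In
probability,
\begin{equation}\label{limits}
\frac{|S|}m\to\theta,\qquad
\frac{\norm{y_*}}{\sqrt m}\to(1-\theta)\tau,\qquad
\frac1p\sum_{i=1}^p\delta_{(x_i^\natural,x_{*,i})}
\Rightarrow\operatorname{Law}(X,X_*).
\end{equation}

An \emph{algorithm} receives \(b\) and the model parameters. It makes
\(N\) adaptive queries, each returning \(Bu\) or \(B^\top v\) for a
vector of its choice. It may use independent randomness and arbitrary
measurable computation. Let \(\U\subseteq\R^p\) and \(\V\subseteq\R^m\)
be the spans of the two kinds of queries. Let \(Q\) and \(R\) be the
orthogonal projectors onto \(\U^\perp\) and \(\V^\perp\). A matrix \(A\)
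is \emph{consistent} if \(A=B\) on \(\U\) and \(A^\top=B^\top\) on
\(\V\).

A certificate must rely on some prior bound for the unobserved part of
the matrix. Fix \(L>1+\delta^{-1/2}\), \(L_0>1\), and
\(\bar\theta\in(\theta,1)\). Fix \(\sigma>0\) small enough for
Lemma~\ref{lem:typical} below. Define
\[
\begin{aligned}
\mathscr B_2&=\{A\in\R^{m\times p}:\ \norm A\le L,\
  \max\nolimits_i\norm{A_i}\le L_0\},\\
\mathscr B_1&=\{A\in\mathscr B_2:\ \norm{Au}\ge\sigma\norm u
  \text{ whenever }\norm u_0\le\bar\theta m\}.
\end{aligned}
\]

\begin{definition}[Three levels of validity]\label{def:levels}
Suppose an algorithm returns \(I\subseteq\{1,\ldots,p\}\). The set
\(I\) is \emph{valid at level \(0\)} if \(x_{*,I}=0\). For
\(k\in\{1,2\}\), it is \emph{valid at level \(k\)} if, for every
consistent \(A\in\mathscr B_k\), every LASSO minimizer with data
\((A,b)\) vanishes on \(I\).
\end{definition}

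Level \(0\) asks only that the answer be right. Level \(1\) is
certification under restricted injectivity, and level \(2\) is
rank-free certification.

\begin{lemma}[Gaussian conditioning]\label{lem:conditioning}
Let \(A\) have independent \(N(0,1/m)\) entries. Suppose adaptive
queries are made to \(A\), using side information independent of \(A\).
Given this information and the answers, \(A-RAQ\) is determined, and
\(RAQ\) has the law of \(RGQ\), where \(G\) is an independent copy of
\(A\).
\end{lemma}

This standard fact is the conditioning method of
\cite{Bolthausen,BayatiDynamics}. In suitable orthonormal bases, each
new query reveals one row or column of the remaining Gaussian block. To
include \(b\), we condition on \(x^\natural\) and write
\begin{equation}\label{augmented}
\bar B=\big[\,B,\ w/(\varsigma\sqrt m)\,\big],\qquad
\bar x=(x^\natural,\varsigma\sqrt m),\qquad b=\bar B\bar x.
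\end{equation}
Then \(\bar B\) has independent \(N(0,1/m)\) entries, and \(b\) is the
answer to one query.

\begin{lemma}[Typical designs]\label{lem:typical}
For sufficiently small \(\sigma>0\), the following hold with high
probability.
\begin{enumerate}
\item[(i)] \(\norm B\le1+\delta^{-1/2}+o(1)\),
\(\max_i\norm{B_i}\le1+o(1)\), \(c\sqrt p\le\norm b\le C\sqrt p\), and
\(\norm{B^\top b}_\infty\le C\sqrt{\log p}\).
\item[(ii)] \(\norm{Bu}\ge2\sigma\norm u\) whenever
\(\norm u_0\le\bar\theta m\).
\item[(iii)] \(P(x)\le P(0)\) implies \(\norm x\le C\sqrt p\).
\end{enumerate}
In particular, \(\mathscr B_1\) contains an operator-norm ball of fixed
radius around \(B\).
\end{lemma}

\begin{proof}
Part (i) consists of standard Gaussian estimates. For its last bound,
use the independence of \(B_i\) and \(b-x_i^\natural B_i\).

For a fixed unit vector \(u\), we have
\(\Prob(\norm{Bu}\le3\sigma)\le(3\sqrt e\,\sigma)^m\). The sparse unit
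vectors in (ii) have a \(\sigma/L\)-net of size at most
\(2^p(3L/\sigma)^{\bar\theta m}\). The product of these two numbers
tends to zero for small \(\sigma\), which proves (ii).

In (iii), \(\norm x_1\le Cp\) and \(\norm{Bx}\le2\norm b\). Write
\(x=x'+x''\), where \(x'\) keeps the \(\lfloor\bar\theta m\rfloor\)
largest entries. Then \(\norm{x''}\le C\norm x_1/\sqrt p\) and
\(\sigma\norm{x'}\le\norm{Bx}+L\norm{x''}\).
\end{proof}

Put \(\zeta_*=\xi_*+(1-\theta)x_*\). The distance from \(\zeta_{*,i}\)
to \(\{\pm\lambda\}\) is \(\eta_i^+=\eta_i+(1-\theta)|x_{*,i}|\). The
next lemma shows that small margins are spaced at scale \(1/p\).

\begin{lemma}[Distribution of small margins]\label{lem:margins}
\leavevmode
\begin{enumerate}
\item[(i)] There is an event \(\mathcal E\) of high probability such
that \(\Prob(\mathcal E,\ \eta_i^+\le a)\le Ca\) for all \(i\) and
\(0<a\le1\).
\item[(ii)] For fixed \(s\in(0,1)\), with high probability at least
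\(cp^{1-s}\) indices \(i\notin S\) satisfy \(\eta_i\le p^{-s}\).
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: leaving out a column.}
Let \(\mathcal E=\{\norm B\le L,\ \norm{y_*}\ge c\sqrt m\}\). Let
\(y^{(i)}\) be the optimal residual when column \(i\) is removed and
\(b\) is kept. The same reduced problem with data \(b-x_{*,i}B_i\) has
residual \(y_*\). Hence \(\norm{y^{(i)}-y_*}\le L|x_{*,i}|\) on
\(\mathcal E\). If also \(\eta_i^+\le a\), then
\[
\big||B_i^\top y^{(i)}|-\lambda\big|\le Ca,\qquad
\norm{y^{(i)}}\ge c\sqrt m/2.
\]
Given \(x^\natural\), \(b\), and the other columns, \(B_i\) is Gaussian
with covariance
\(\varsigma^2(m\varsigma^2+(x_i^\natural)^2)^{-1}I_m\). The conditional
density of \(B_i^\top y^{(i)}\) is therefore bounded when the second
inequality holds. This proves (i).

\emph{Step 2: inactive null columns.}
Let \(T=\{i:x_i^\natural=x_{*,i}=0\}\). Then
\[
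|T|=p-\norm{x^\natural}_0-|S|
+\#\{i:x_i^\natural\ne0,\ x_{*,i}\ne0\}.
\]
By \eqref{limits} and the portmanteau theorem,
\(|T|/p\ge\Prob(X=X_*=0)-o(1)\ge c\) with high probability.

Fix \(x^\natural\) and a set \(T_0\) on which it vanishes. The vector
\(b\) does not involve \(B_{T_0}\). Let \(\hat y\) be the optimal
residual with these columns removed. Up to a null set, \(\{T=T_0\}\) is
the intersection of an event determined by \((B_{T_0^c},w)\) with the
events \(|B_i^\top\hat y|\le\lambda\), \(i\in T_0\). On it,
\(\hat y=y_*\). Thus, given \(T\), \(B_{T^c}\), and \(w\), the variables
\(\xi_{*,i}\), \(i\in T\), are independent \(N(0,\norm{y_*}^2/m)\)
variables conditioned to lie in \([-\lambda,\lambda]\). By
\eqref{limits}, each has probability at least \(cp^{-s}\) of having
margin at most \(p^{-s}\). Binomial concentration gives (ii).
\end{proof}

The last lemma of this section is a deterministic error bound. Its
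hypothesis can be checked at the approximate solution.

\begin{lemma}[Verifiable stability]\label{lem:stability}
Let \(M\succeq0\) satisfy \(\norm M\le\Lambda\) and
\(\ip{Mu}u\ge\kappa\norm u^2\) for \(\norm u_0\le n\), with
\(\kappa>0\). Put \(C_0=1+(1+\Lambda)/\kappa\). Let \(f\in\R^p\),
\(\xi\in\partial g(x)\), and \(r=\xi+Mx-f\). Suppose that, for some
\(a>0\),
\begin{equation}\label{count}
\#\{i:|\xi_i|\ge\lambda-a\}+(C_0\norm r/a)^2\le n.
\end{equation}
Then \(u\mapsto g(u)+\frac12\ip{Mu}u-\ip fu\) has a unique minimizer
\(x'\). With \(\xi'=f-Mx'\), we have
\(\norm{x'-x}+\norm{\xi'-\xi}\le C_0\norm r\).
\end{lemma}

\begin{proof}
\emph{Step 1: restricted problems.}
Let \(T_0=\{i:|\xi_i|\ge\lambda-a\}\supseteq\supp x\). Call \(T\)
admissible if \(T\supseteq T_0\) and \(|T|\le n\). Let \(x^T\) be the
minimizer among vectors supported in \(T\), and put \(\xi^T=f-Mx^T\).
Then \(\xi^T-\xi=-M(x^T-x)-r\). Monotonicity of \(\partial g\) on the
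coordinates in \(T\) gives \(\norm{x^T-x}\le\norm r/\kappa\). Hence
\(\norm{x^T-x}+\norm{\xi^T-\xi}\le C_0\norm r\).

\emph{Step 2: the best admissible set.}
Choose an admissible \(T\) with the least restricted optimal value. By
Step~1 and \eqref{count}, the set
\(T'=T_0\cup\{i:|\xi^T_i|\ge\lambda\}\) is admissible. It contains
\(\supp x^T\), so \(x^T\) is also optimal for \(T'\). Outside \(T'\), we
have \(|\xi_i^T|<\lambda\). Thus \(\xi^T\in\partial g(x^T)\), and
\(x^T\) is a global minimizer. All minimizers have the same image under
\(M\). They are therefore supported in \(T'\), where the objective is
strictly convex.
\end{proof}

\section{Identification and certification thresholds}
\label{sec:thresholds}

We measure the number of products by a fixed parameter \(t>0\):
\begin{equation}\label{budget}
\ell_p=\frac{\log p}{\log(1/\theta)},\qquad
N=\lfloor2t\ell_p\rfloor,\qquad
\theta^{N/4}\asymp p^{-t/2}.
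\end{equation}

\begin{theorem}[Optimal linear rate]\label{thm:rate}
Fix \(t,\eps>0\), and let \(N\) be given by \eqref{budget}.
\begin{enumerate}
\item[(a)] For every algorithm using \(N\) products, its output
\(\hat x\) satisfies
\(p^{-1/2}\norm{\hat x-x_*}\ge p^{-t/2-\eps}\) with high probability.
\item[(b)] The iteration of Section~\ref{sec:upper} uses at most \(N\)
products and returns \(\hat x\) with
\(\norm{\hat x-x_*}_\infty\le p^{-t/2+\eps}\) with high probability.
\end{enumerate}
\end{theorem}

The best error per coordinate is thus about \(\Delta=p^{-t/2}\). It
corresponds to a Euclidean error \(\sqrt p\,\Delta\) and to a
duality-gap radius \(\sqrt{p\Delta}\). The main theorem shows that
these three scales are exactly the margins that can be resolved at the
three levels. Their exponents are
\[
\varphi_0(t)=\frac t2,\qquad
\varphi_1(t)=\frac{t-1}2,\qquad
\varphi_2(t)=\frac{t-2}4.
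\]

\begin{theorem}[Optimal resolution at each level]\label{thm:resolution}
Fix \(t,\eps>0\) and \(k\in\{0,1,2\}\), and let \(N\) be given by
\eqref{budget}.
\begin{enumerate}
\item[(a)] For every algorithm using \(N\) products, the following
holds with high probability. If its output \(I\) is valid at level
\(k\), then at most \(2N+2\) indices \(i\in I\) satisfy
\(\eta_i\le p^{-\varphi_k(t)-\eps}\).
\item[(b)] Some algorithm using at most \(N\) products returns, with
high probability, a set that is valid at level \(k\) and contains every
\(i\) with \(\eta_i\ge p^{-\varphi_k(t)+\eps}\). For \(k=1,2\), its
output is always valid.
\end{enumerate}
\end{theorem}

Parts (a) are proved in Section~\ref{sec:lower} and parts (b) in
Section~\ref{sec:upper}.

\begin{corollary}[Sharp thresholds]\label{cor:thresholds}
Put \((t_0,t_1,t_2)=(2,3,6)\), and allow \(N=\lfloor2t\ell_p\rfloor\)
products.
\begin{enumerate}
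\item[(i)] If \(t>t_k\), some algorithm returns \(I=S^c\), valid at
level \(k\), with probability tending to one. If \(t<t_k\), this
probability tends to zero for every algorithm.
\item[(ii)] If \(0<\varphi_k(t)<1\), the optimal number of zeros left
outside a valid set is \(p^{1-\varphi_k(t)+o(1)}\).
\item[(iii)] If \(k=1\) and \(t<1\), or if \(k=2\) and \(t<2\), then
with high probability a valid output has at most \(2N+2\) elements.
\end{enumerate}
\end{corollary}

\begin{proof}
We have \(\varphi_k(t_k)=1\). By Lemma~\ref{lem:margins}(i), with high
probability no index outside \(S\) has margin below \(p^{-1-\eps}\).
For \(0<s<1\), both parts of that lemma show that \(p^{1-s+o(1)}\) such
indices have margin at most \(p^{-s}\). Since \(N=O(\log p)\),
Theorem~\ref{thm:resolution} gives (i) and (ii). In (iii),
\(\varphi_k(t)<0\), while every margin is at most \(\lambda\).
\end{proof}

\section{Lower bounds for all algorithms}\label{sec:lower}

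We first show that the span of the queries cannot approach the dual
solution too quickly. We then convert this estimate into a bound at
each level of validity.

\subsection{The span of the queries}

\begin{lemma}[Residual of an adaptive span]\label{lem:span}
Fix \(\vartheta\in(0,1)\) and \(\eps>0\). There is \(\kappa>0\) such
that the following holds for large \(m\) and \(1\le N\le\sqrt m\). Let
\(n=\lceil\vartheta m\rceil\), let \(A\in\R^{m\times n}\) have
independent \(N(0,1/m)\) entries, and let \(s\in\R^n\) be a fixed unit
vector. For any \(N\) adaptive queries to \(A\), using side information
independent of \(A\),
\[
\Prob\Big(\dist(s,A^\top\V)<(N+1)^{-1/2}\vartheta^{N/4}e^{-2\eps N}\Big)
\le e^{-\kappa mN}.
\]
\end{lemma}

\begin{proof}
We may assume that each query is a unit vector orthogonal to the
earlier queries of its kind. A redundant query can be replaced by a new
one. Use the index \(k\) for quantities after \(k\) queries, and put
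\(\mathcal X_k=\R s+\U_k+A^\top\V_k\).

\emph{Step 1: a separating vector.}
Starting from \(z_0=s\), we construct \(z_k\in\mathcal X_k\),
determined by the first \(k\) answers, such that
\(z_k\perp A^\top\V_k\) and \(\ip{z_k}s=1\). Then
\(\dist(s,A^\top\V_N)\ge1/\norm{z_N}\). Define
\[
\omega_k=R_kA(I-Q_k)z_k,\qquad \psi_k=Q_kz_k,\qquad
\Phi_k=\norm{\omega_k}^2+\sqrt\vartheta\norm{\psi_k}^2.
\]
These quantities are also determined by the first \(k\) answers, and
\(\Phi_0=\sqrt\vartheta\). A hat denotes normalization to unit length,
with \(\hat0=0\). We will show that
\begin{equation}\label{potential}
\Phi_{k+1}\le\vartheta^{-1/2}Y_k\Phi_k,
\end{equation}
where \(Y_k\ge1\) is sharply concentrated near one.

\emph{Step 2: a query \(Au\).}
By Lemma~\ref{lem:conditioning}, \(h=R_kAu\) is conditionally
\(N(0,R_k/m)\). Keep \(z_{k+1}=z_k\), and put \(a=\ip u{\psi_k}\). Then
\(\omega_{k+1}=\omega_k+ah\) and
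\(\norm{\psi_{k+1}}^2=\norm{\psi_k}^2-a^2\). With
\[
Y_k=\max\{1,\norm h^2\}+|\ip h{\hat\omega_k}|,
\]
we have \(\norm{\omega_{k+1}}^2\le Y_k(\norm{\omega_k}^2+a^2)\). Hence
\(\Phi_{k+1}\le Y_k(\norm{\omega_k}^2+\norm{\psi_k}^2)\), which gives
\eqref{potential}.

\emph{Step 3: a query \(A^\top v\).}
Now \(h=Q_kA^\top v\) is conditionally \(N(0,Q_k/m)\). Let \(h'\) be
its projection onto \(\mathcal X_k^\perp\). This is also the projection
of \(A^\top v\). Put
\[
a=\ip v{\omega_k},\qquad \nu=|\langle h,\hat\psi_k\rangle|,\qquad
e=\ip{A^\top v}{z_k}=a+\ip h{\psi_k},
\]
and set \(z_{k+1}=z_k-eh'/\norm{h'}^2\). This vector has the required
properties. Since \(h'\) is orthogonal to \(\U_k\) and to \(\psi_k\),
\[
\norm{\omega_{k+1}}^2=\norm{\omega_k}^2-a^2,\qquad
\norm{\psi_{k+1}}^2=\norm{\psi_k}^2+e^2/\norm{h'}^2.
\]
The Cauchy--Schwarz inequality gives
\(e^2\le(1+\nu)(a^2+\nu\norm{\psi_k}^2)\). Therefore
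\[
\Phi_{k+1}\le\vartheta^{-1/2}\max\{1,\vartheta/\norm{h'}^2\}(1+\nu)
\big(\norm{\omega_k}^2+(\sqrt\vartheta+\nu)\norm{\psi_k}^2\big).
\]
This is \eqref{potential} with
\(Y_k=\max\{1,\vartheta/\norm{h'}^2\}(1+\nu/\sqrt\vartheta)^2\).

The increments of \(z_k\) are orthogonal to each other and to \(s\).
The increment at step \(k\) has squared norm at most
\(\Phi_{k+1}/\sqrt\vartheta\). Thus
\begin{equation}\label{witness}
\norm{z_N}^2\le(N+1)\vartheta^{-N/2}\prod_{k<N}Y_k.
\end{equation}

\emph{Step 4: large deviations.}
Condition on the first \(k\) answers. In Step~2, \(m\norm h^2\) is
chi-square with at most \(m\) degrees of freedom. In Step~3,
\(m\norm{h'}^2\) is chi-square with at least
\(n-N-1=(\vartheta-o(1))m\) degrees of freedom. The scalar products in
\(Y_k\) are centered Gaussian variables of variance at most \(1/m\). For
\(r>0\), Chernoff's bounds give
\[
\Prob(\chi_q^2\ge qe^r)\le e^{-q(e^r-1-r)/2},\qquad
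\Prob(\chi_q^2\le qe^{-r})\le e^{-q(r-1+e^{-r})/2}.
\]
Both exponents grow at least linearly in \(r\) when \(r\) is bounded
away from zero. The same is true for the Gaussian terms. Hence there is
\(\kappa'>0\) such that, conditionally and for large \(m\),
\(\Prob(\log Y_k\ge r)\le e^{-\kappa'mr}\) for all \(r\ge\eps\).
Integration bounds the conditional expectation of \(Y_k^{\kappa'm/2}\)
by \(e^{\kappa'm\eps/2}+1\le e^{\kappa'm\eps}\). By Markov's inequality,
\[
\Prob\Big(\prod_{k<N}Y_k\ge e^{4\eps N}\Big)\le e^{-\kappa'\eps mN}.
\]
Together with \eqref{witness}, this proves the lemma.
\end{proof}

The failure probability allows us to treat all signed supports at once.

\begin{proposition}[Distance from the dual solution]\label{prop:span}
For every \(\eps>0\) there are \(a>0\) and \(N_0\) with the following
property. Put \(T=\{i:|x_{*,i}|\ge a\}\). For any algorithm, with high
probability, \(|T|\ge\theta m/2\) and the span after \(N\) products
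satisfies
\[
\min_{v\in\V}\sum_{i\in T}|B_i^\top(y_*-v)|
\ge p\,\theta^{N/4}e^{-\eps N},\qquad
\dist(y_*,\V)\ge\frac{\sqrt p}L\,\theta^{N/4}e^{-\eps N},
\]
simultaneously for all \(N_0\le N\le\log^2p\).
\end{proposition}

\begin{proof}
Choose \(\vartheta\in(\theta/2,\theta)\) with
\(\vartheta\ge\theta e^{-\eps}\), and put
\(n=\lceil\vartheta m\rceil\). By \eqref{limits}, for small \(a\) we
have \(|T|\ge(\vartheta+\theta)m/2\) with high probability.

\emph{Step 1: a fixed signed set.}
Fix a set \(T'\) of size \(n\) and \(s\in\{\pm1\}^{T'}\). Treat the
other columns, \(x^\natural\), and \(w\) as side information. One
product with \(A=B_{T'}\) then yields \(b\). Each query to \(B\) can be
answered with one query to \(A\). Apply Lemma~\ref{lem:span} to
\(s/\sqrt n\), with \(N+1\) queries and \(\eps/8\) in place of
\(\eps\). Except with probability \(e^{-\kappa mN}\), every \(v\in\V\)
satisfies
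\begin{equation}\label{saturation}
\norm{B_{T'}^\top v-\lambda s}_\infty\ge\Delta_N:=
\lambda(N+2)^{-1/2}\big(\theta^{1/4}e^{-\eps/2}\big)^{N+1}.
\end{equation}

\emph{Step 2: all signed sets.}
There are at most \(3^p\) pairs \((T',s)\). For large \(N_0\), the sum
\(\sum_{N\ge N_0}3^pe^{-\kappa mN}\) tends to zero. Thus
\eqref{saturation} holds for all pairs and all \(N\) in the stated
range. On \(T\), we have \(B_i^\top y_*=\pm\lambda\). So, for each
\(v\in\V\), fewer than \(n\) indices of \(T\) satisfy
\(|B_i^\top(y_*-v)|<\Delta_N\). The sum over \(T\) is therefore at least
\((|T|-n)\Delta_N\ge cp\Delta_N\). Increasing \(N_0\) gives the first
bound. The second follows because the sum is at most
\(L\sqrt p\norm{y_*-v}\).
\end{proof}

For the budget \eqref{budget} and any \(\eps>0\), we may therefore
choose \(a\) so that, with high probability,
\begin{equation}\label{spanbounds}
\min_{v\in\V}\sum_{i\in T}|B_i^\top(y_*-v)|\ge p^{1-t/2-\eps/2},
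\qquad
\norm{Ry_*}\ge p^{(1-t)/2-\eps/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Two more products place \(B\hat x-b\) in \(\V\). Then
\(L\norm{\hat x-x_*}\ge\dist(y_*,\V)\), and
Proposition~\ref{prop:span} applies.
\end{proof}

\subsection{Correct answers}

We use Nazarov's inequality \cite[Theorem~1]{Chernozhukov}. If \(Y\) is
a centered Gaussian vector in \(\R^q\) whose coordinates have variance
at least \(s^2\), then, for all \(y\in\R^q\) and \(\Delta>0\),
\begin{equation}\label{nazarov}
\Prob(Y\le y+\Delta\mathbf1)-\Prob(Y\le y)
\le\frac\Delta s\big(\sqrt{2\log q}+2\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:resolution}(a) for \(k=0\)]
Put \(\Delta=p^{-t/2-\eps}\), and use the augmented matrix
\eqref{augmented}.

\emph{Step 1: reveal the retained columns.}
After the algorithm returns \(I\), query every column outside \(I\).
This does not change \(\V\). Let \(\bar Q\) project onto the orthogonal
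complement of all right queries to \(\bar B\), including \(\bar x\). The
optimal residual \(\hat y\) of the problem restricted to \(I^c\) is now
determined. If \(I\) is valid, then \(\hat y=y_*\).

By Lemma~\ref{lem:conditioning}, the variables \(B_i^\top\hat y\),
\(i\in I\), are conditionally jointly Gaussian. Their variances are
\(\|\bar Qe_i\|^2\norm{R\hat y}^2/m\), where \(e_i\) is a coordinate
vector. Taking the trace of \(I-\bar Q\) gives
\(\sum_{i\in I}(1-\|\bar Qe_i\|^2)\le N+1\). Hence
\(I'=\{i\in I:\|\bar Qe_i\|^2\ge1/2\}\) omits at most \(2N+2\) elements
of \(I\).

\emph{Step 2: anti-concentration.}
Suppose \(I\) is valid and has more than \(2N+2\) margins at most
\(\Delta\). Then
\[
\lambda-\Delta\le\max_{i\in I'}|B_i^\top\hat y|\le\lambda.
\]
Apply \eqref{nazarov} to the variables \(\pm B_i^\top\hat y\), absorbing
their means into \(y\). The conditional probability of this event is at
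most \(C\Delta\sqrt{p\log p}/\norm{R\hat y}\). It is
\(O(p^{-\eps/2}\sqrt{\log p})\) when
\(\norm{R\hat y}\ge p^{(1-t)/2-\eps/2}\). By \eqref{spanbounds}, the
probability that \(I\) is valid and this last inequality fails tends to
zero.
\end{proof}

\subsection{Certified answers}

A certificate must also withstand matrices other than \(B\). The next
lemma activates a coordinate by changing only the unobserved block.

\begin{lemma}[Activating a coordinate]\label{lem:activate}
Let \(A\) be consistent after \(N\) products. Suppose the LASSO with
data \((A,b)\) has a minimizer vanishing on \(I\), with residual
\(y\notin\V\) and \(A^\top y=-\xi_*\). Suppose \(N+1\) indices of \(I\)
have \(\eta_i\le\Delta\), where \(\Delta>0\). Then there is a consistent
\(A'\) such that
\[
\norm{A'-A}\le\frac{2\Delta\sqrt{N+1}}{\norm{Ry}}
\]
and no minimizer with data \((A',b)\) vanishes on \(I\).
\end{lemma}

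\begin{proof}
Since \(\dim\U\le N\), some nonzero \(e\perp\U\) is supported on those
\(N+1\) indices. Scale it so that \(\norm e_\infty=2\Delta\). Choose its
sign so that \(e_i\xi_{*,i}\ge0\) at an index with \(|e_i|=2\Delta\).
Then \(|\xi_{*,i}+e_i|>\lambda\). The matrix
\(A'=A-Ry\,e^\top/\norm{Ry}^2\) is consistent and satisfies the norm
bound. It agrees with \(A\) outside the columns in \(I\). A minimizer
for \(A'\) that vanished on \(I\) would therefore have residual \(y\).
But \(A'^\top y=-\xi_*-e\), so \(y\) is not dual feasible for \(A'\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resolution}(a) for \(k=1\)]
Since \(B\in\mathscr B_1\), a valid \(I\) satisfies \(x_{*,I}=0\).
Suppose it has \(N+1\) margins at most \(\Delta=p^{(1-t)/2-\eps}\).
Apply Lemma~\ref{lem:activate} with \(A=B\). By \eqref{spanbounds},
\(\norm{A'-B}=o(1)\). Lemma~\ref{lem:typical} gives
\(A'\in\mathscr B_1\), which contradicts validity.
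\end{proof}

Without restricted injectivity, a consistent matrix can almost
annihilate a direction that decreases the penalty. Its dual solution is
then much farther from \(\V\).

\begin{proof}[Proof of Theorem~\ref{thm:resolution}(a) for \(k=2\)]
Take \(a\) and \(T\) as in \eqref{spanbounds}.

\emph{Step 1: an unobserved descent direction.}
Let
\[
\mathcal K=\{z:\ \supp z\subseteq T,\ \norm z_\infty\le a,\
z\perp B^\top\V\}.
\]
Linear programming duality and \eqref{spanbounds} give
\[
\Gamma_0:=\max_{z\in\mathcal K}\ip{B^\top y_*}z
=a\min_{v\in\V}\sum_{i\in T}|B_i^\top(y_*-v)|
\ge ap^{1-t/2-\eps/2}.
\]
Also \(\Gamma_0\le a\lambda p\). Let \(z^1\) attain the maximum. Let
\(z^0\) be an extreme point of
\(\mathcal K\cap(\U+\R x_*+\R\xi_*)^\perp\). This polytope is a cube
cut by at most \(N+2\) equations. All but \(N+2\) entries of \(z^0_T\)
therefore have modulus \(a\), and \(\norm{z^0}\ge c\sqrt p\). Put
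\[
z=\tfrac12\big(z^0+z^1/\log p\big)\in\mathcal K,\qquad
\Gamma=\ip{B^\top y_*}z=\frac{\Gamma_0}{2\log p}.
\]
Let \(\tilde z\) be the projection of \(z\) onto
\((\U+\R x_*)^\perp\). Then \(\norm{z-\tilde z}=o(\sqrt p)\) and
\(\norm{\tilde z}\ge c\sqrt p\). Since \(|z_i|\le|x_{*,i}|\), we have
\(\xi_*\in\partial g(x_*+z)\).

\emph{Step 2: a consistent matrix with a distant solution.}
Choose \(\omega\in\R^m\) with \(\norm\omega^2=\Gamma\), orthogonal to
\(\V\), \(B\U\), \(Bx_*\), \(Bz\), and \(y_*\). Set
\[
A=\Big(I-\frac{\omega\omega^\top}\Gamma\Big)B
+\frac{(\omega-Bz)\tilde z^\top}{\norm{\tilde z}^2}.
\]
The orthogonality relations make \(A\) consistent. With \(x=x_*+z\) and
\(y=y_*+\omega\), they also give
\[
Ax-b=y,\qquad
A^\top y=B^\top y_*+
\frac{\norm\omega^2-\ip{Bz}{y_*}}{\norm{\tilde z}^2}\,\tilde z=-\xi_*.
\]
Thus \(x\) is a minimizer for \((A,b)\), with \(\supp x\subseteq S\).
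Moreover, \(\norm{Ry}\ge\sqrt\Gamma\).

\emph{Step 3: norm bounds.}
We can write
\[
A=\Big(I-\frac{\omega\omega^\top}\Gamma\Big)B
\Big(I-\frac{z\tilde z^\top}{\norm{\tilde z}^2}\Big)
+\frac{\omega\tilde z^\top}{\norm{\tilde z}^2}.
\]
The second parenthesis has norm at most
\(1+\norm{z-\tilde z}/\norm{\tilde z}\), and \(\norm\omega=o(\sqrt p)\).
Hence \(\norm A\le\norm B+o(1)\). Since
\(|\tilde z_i|\le a+o(\sqrt p)\), the definition of \(A\) also gives
\(\norm{A_i}\le\norm{B_i}+o(1)\), uniformly in \(i\).

\emph{Step 4: activation.}
A valid \(I\) is disjoint from \(S\), so \(x_I=0\). Suppose it has
\(N+1\) margins at most \(\Delta=p^{(2-t)/4-\eps}\). We have
\(\Delta\sqrt{N+1}=o(\sqrt\Gamma)\). Lemma~\ref{lem:activate} therefore
gives a consistent \(A'\in\mathscr B_2\) with no minimizer vanishing on
\(I\). This contradicts validity.
\end{proof}

\begin{remark}[Knowing the answer does not help]\label{rem:advice}
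The union bound in Proposition~\ref{prop:span} can also include
\(e^{O(p)}\) different algorithms. On the resulting event, the
arguments for \(k=1,2\) are deterministic. These two lower bounds thus
remain true if the queries are guided by \(O(p)\) bits of arbitrary
advice about \((B,b)\), such as the signed support of \(x_*\).
\end{remark}

\begin{remark}[Trajectory certificates]\label{rem:trajectory}
The primal--dual flow converges to a minimizer
\cite[Theorem~3.3]{Saoud}. A deadline for permanent zeros on \(I\)
therefore implies that some minimizer vanishes on \(I\).
Lemma~\ref{lem:activate} excludes even this weaker conclusion. Our
lower bounds consequently apply to every deadline certificate computed
from products and the bounds defining \(\mathscr B_1\) or
\(\mathscr B_2\).
\end{remark}

\section{An optimal iteration}\label{sec:upper}

The iteration minimizes a model of \(P\) that is exact on the explored
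subspace. It then explores the direction of the model minimizer.

Put \(K=\lceil(\log p)^{1/3}\rceil\) and \(\rho=1-\theta\). Set
\(\rho_j=2L^2\) for \(j<K\), and \(\rho_j=\rho\) for \(j\ge K\). Start
with \(\U_0=\{0\}\) and the product \(B^\top b\). At step \(j\), let
\(\V_j=\R b+B\U_j\). Let \(Q_j\) and \(R_j\) project onto
\(\U_j^\perp\) and \(\V_j^\perp\), and define
\begin{equation}\label{iteration}
\begin{aligned}
H_j&=B^\top(I-R_j)B,\qquad W_j=H_j+\rho_jQ_j,\\
x_j&=\operatorname*{argmin}_x\
g(x)+\tfrac12\ip{W_jx}x-\ip{B^\top b}x.
\end{aligned}
\end{equation}
Write
\[
Q_jx_j=d_ju_j,\qquad R_jBu_j=\alpha_jv_j,\qquad q_j=B^\top v_j,
\]
with \(d_j,\alpha_j\ge0\) and unit vectors \(u_j\perp\U_j\),
\(v_j\perp\V_j\). The two products at this step are \(Bu_j\) and
\(B^\top v_j\). Set \(\U_{j+1}=\U_j+\R u_j\), so that
\(H_{j+1}=H_j+q_jq_j^\top\). If a vector to be normalized is zero, any
admissible direction is used. Almost surely every \(\alpha_j\) is
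positive, and then \(W_j\succ0\).

Put \(W=B^\top B\) and
\[
\xi_j=B^\top b-W_jx_j\in\partial g(x_j),\qquad
y_j=Bx_j-b,\qquad \zeta_j=\xi_j+\rho_jx_j.
\]
Since \(R_jB=R_jBQ_j\), we have
\(W-W_j=Q_j(B^\top R_jB-\rho_jI)Q_j\). The optimality residual for
\eqref{primal} is therefore
\begin{equation}\label{residual}
r_j:=\xi_j+B^\top y_j=(W-W_j)x_j=d_j(\alpha_jq_j-\rho_ju_j).
\end{equation}
In particular, \(\norm{r_j}\le Cd_j\). After \(2j+3\) products, the
vectors \(x_j\in\U_{j+1}\), \(y_j\in\V_{j+1}\), \(\xi_j\), and \(r_j\)
are known.

For the analysis, we run the iteration up to
\(J=\lceil(t+1)\ell_p\rceil\). All estimates below hold with high
probability, simultaneously in \(j\le J\).

\subsection{Localization and Gaussian innovations}

Call a vector \emph{small} if its norm is at most \(\sqrt p\,K^{-1/4}\).
Put \(a=K^{-1/8}\). By Lemma~\ref{lem:margins}(i) and Markov's
inequality,
\begin{equation}\label{nearties}
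\#\{i:\eta_i^+\le2a\}\le p\sqrt a=o(p).
\end{equation}
If \(\xi-\xi_*\) is small, it follows that
\(\#\{i:|\xi_i|\ge\lambda-a\}\le|S|+o(p)\). Also
\(W_j\succeq\min\{1,\rho_j/L^2\}W\), because
\(B^\top R_jB\preceq L^2Q_j\). Thus Lemma~\ref{lem:stability} applies to
\(M=W\) and to \(M=W_j\), with \(n=\lfloor\bar\theta m\rfloor\) and a
uniform constant, whenever \(\xi-\xi_*\) and \(r\) are small.

\begin{lemma}[Localization]\label{lem:local}
For \(j\le K\), we have \(\norm{x_j}\le C\sqrt p\) and
\(d_j\ge\sqrt p\,e^{-CK}\). For \(K\le j\le J\),
\[
\norm{x_j-x_*}+\norm{\xi_j-\xi_*}\le Cd_j,\qquad
\theta^{j/2}p^{1/2-o(1)}\le d_j\le C\sqrt{p/K}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: descent.}
Add \(\norm b^2/2\) to the objective in \eqref{iteration}. The result
equals \(P\) on \(\U_j\). For \(j<K\), it is at least
\(P(x)+L^2\norm{Q_jx}^2/2\) everywhere. With \(x_{-1}=0\), we have
\(x_{j-1}\in\U_j\), and so
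\[
P(x_j)+L^2d_j^2/2\le P(x_{j-1})\qquad(j<K).
\]
Lemma~\ref{lem:typical}(iii) bounds these iterates and \(x_*\).
Summation gives \(j_0<K\) with \(d_{j_0}\le C\sqrt{p/K}\).

\emph{Step 2: stability.}
By \eqref{residual}, \(x_j\) minimizes the problem of
Lemma~\ref{lem:stability} with \(M=W\) and \(f=B^\top b+r_j\). For this
problem, the pair \((x_*,\xi_*)\) has residual \(-r_j\). Hence
\begin{equation}\label{errorbound}
\norm{x_j-x_*}+\norm{\xi_j-\xi_*}\le Cd_j
\quad\text{whenever \(r_j\) is small.}
\end{equation}
Taking \(j=j_0\) shows that \(\norm{Q_jx_*}\le C\sqrt{p/K}\) for every
\(j\ge K\). In the model problem \eqref{iteration}, the pair
\((x_*,\xi_*)\) has residual \((W_j-W)x_*\), of norm at most
\(C\norm{Q_jx_*}\). Lemma~\ref{lem:stability} gives
\(\norm{x_j-x_*}\le C\sqrt{p/K}\). Therefore \(d_j\le C\sqrt{p/K}\), and
\eqref{errorbound} applies for all \(j\ge K\).

\emph{Step 3: lower bounds.}
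When \(r_j\) is small, \eqref{errorbound} gives
\(\dist(y_*,\V_{j+1})\le\norm{y_j-y_*}\le Cd_j\). For \(j\ge K\), apply
Proposition~\ref{prop:span} with \(2j+3\) products. For \(j\le K\),
apply it with \(2K+3\) products. If \(r_j\) is not small, then
\(d_j\ge c\sqrt p\,K^{-1/4}\) already.
\end{proof}

To obtain bounds in the maximum norm, we track how much the explored
subspaces can concentrate on one coordinate. Define \(\beta_j>0\) by
\[
\beta_j^2=\frac{\log^2p}p+
\max_i\big(\norm{(I-Q_j)e_i}^2+\norm{(I-R_j)B_i}^2\big).
\]
These numbers are nondecreasing, and \(\beta_0\le C\log p/\sqrt p\) by
Lemma~\ref{lem:typical}(i). For every \(z\in\R^p\),
\begin{equation}\label{coherence}
\norm{(I-Q_j)z}_\infty+\norm{H_jz}_\infty\le C\beta_j\norm z.
\end{equation}
We also have
\begin{equation}\label{coherencestep}
\max\{\norm{u_j}_\infty,\norm{q_j}_\infty\}\le\beta_{j+1},\qquad
\beta_{j+1}^2\le\beta_j^2+\norm{u_j}_\infty^2+\norm{q_j}_\infty^2.
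\end{equation}
Let \(E_j\) be the coordinate projector onto \(\supp x_j\). Let
\(\Pi_j\) be the orthogonal projector onto \(\U_{j+1}+B^\top\V_j\). Both
are known before the two products of step \(j\).

\begin{lemma}[Gaussian innovations]\label{lem:innovation}
There are vectors \(h_j\) and numbers \(\eps_j=|\mu_j|+\eps_*\), with
\(\sum_j\mu_j^2\le C\) and a deterministic \(\eps_*\to0\), such that
\begin{align}
|\alpha_j-1|+\norm{q_j-u_j-h_j}&\le C\eps_j,\label{inn1}\\
\norm{h_j}_\infty+\norm{q_j-u_j-h_j}_\infty
&\le C\eps_j(\beta_j+\norm{u_j}_\infty),\label{inn2}
\end{align}
and
\begin{equation}\label{inn3}
\norm{E_jh_j}^2=\frac{\norm{x_j}_0}m+o(1),\qquad
\norm{\Pi_jE_jh_j}=o(1),\qquad
\norm{h_j}_4^4\le\frac Cp.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the conditional law.}
Condition on \(x^\natural\) and on the answers before step \(j\). The
right queries to \(\bar B\) span \(\R\bar x+(\U_j\times\{0\})\). The
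image of this space under \(\bar B\) is \(\V_j\), which is also the span
of the left queries. By Lemma~\ref{lem:conditioning}, the rows of
\(R_jB\), in an orthonormal basis of \(\V_j^\perp\), are independent
\(N(0,\Sigma_j/m)\) vectors, where
\[
\Sigma_j=Q_j-f_jf_j^\top,\qquad
f_j=\frac{Q_jx^\natural}
{(\norm{Q_jx^\natural}^2+\varsigma^2m)^{1/2}}.
\]
Since \(x^\natural\) has bounded entries, \(\norm{f_j}^2\le1-c\). By
\eqref{coherence}, \(\norm{f_j}_\infty\le C\beta_j\). Put
\(\mu_j=\ip{f_j}{u_j}\). The \(u_j\) are orthonormal, so Bessel's
inequality gives
\(\sum_j\mu_j^2\le\norm{x^\natural}^2/(\varsigma^2m)\le C\).

The variable \(m\alpha_j^2/(1-\mu_j^2)\) is chi-square with \(m-j-1\)
degrees of freedom. Gaussian regression of each row on its
\(u_j\)-component gives
\begin{equation}\label{regression}
q_j=\frac{\alpha_j}{1-\mu_j^2}(u_j-\mu_jf_j)+\Sigma_{j+1}^{1/2}h_j.
\end{equation}
After enlarging the probability space, we may take \(h_j\) to be
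\(N(0,I_p/m)\), independent of the earlier answers and of \(Bu_j\).

\emph{Step 2: concentration.}
The matrix \(I-\Sigma_{j+1}^{1/2}\) has norm at most one and rank at
most \(j+2\). The rank of \(\Pi_j\) is at most \(2j+2\). Since
\(J=O(\log p)\), Gaussian concentration gives
\[
\norm{h_j}_\infty+\|(I-\Sigma_{j+1}^{1/2})h_j\|+\norm{\Pi_jE_jh_j}
\le C\sqrt{\log p/p}.
\]
It also gives \(\alpha_j^2=1-\mu_j^2+o(1)\) and the first relation in
\eqref{inn3}. The bound on \(\norm{h_j}_4\) follows from Chebyshev's
inequality. Each estimate fails with probability \(O(1/p)\), so all
hold simultaneously. Finally,
\(\sqrt{\log p/p}\le\beta_j/\sqrt{\log p}\). Substitution in
\eqref{regression} proves \eqref{inn1} and \eqref{inn2}.
\end{proof}

We take \(\eps_*\) to decrease slowly enough to dominate the \(o(1)\)
terms that follow. Then \(\sum_{j\le J}\eps_j=o(\log p)\), and only a
bounded number of the \(\eps_j\) exceed any fixed positive constant.

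\subsection{Convergence in the maximum norm}

The choice \(\rho=1-\theta\) cancels the leading residual at each step.

\begin{lemma}[One step]\label{lem:step}
For \(K\le j<J\),
\[
|d_{j+1}-\sqrt\theta\,d_j|\le C\eps_jd_j,\qquad
\norm{\zeta_{j+1}-\zeta_j}_\infty+d_{j+1}\norm{u_{j+1}}_\infty
\le C\eps_j\beta_{j+1}d_j.
\]
\end{lemma}

\begin{proof}
We omit the index \(j\) from \(d,u,q,h,\alpha,E,\Pi\).

\emph{Step 1: a trial point.}
Set
\[
\zeta'=\zeta_j-\rho dh,\qquad x'=\soft_\lambda(\zeta')/\rho,\qquad
\xi'=\zeta'-\rho x',\qquad z=x'-x_j.
\]
By \eqref{soft}, \(\xi'\in\partial g(x')\). Both \(\zeta_j\) and
\(\zeta'\) are within \(C\sqrt{p/K}\) of \(\zeta_*\). By
\eqref{nearties}, for all but \(o(p)\) indices the corresponding entries
of these three vectors lie in the same component of
\(\R\setminus\{\pm\lambda\}\). Consequently,
\(\norm{x_j}_0/m=\theta+o(1)\).

The vector \(z+dEh\) is supported on the exceptional indices. Its
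entries there have modulus at most \(d|h_i|\). The bound on
\(\norm h_4\) therefore gives \(\norm{z+dEh}=o(d)\). Using
\eqref{inn1}, \eqref{inn3}, and \(\Pi u=u\), we obtain
\begin{equation}\label{trial}
\norm z=(\sqrt\theta+o(1))d,\qquad \norm{\Pi z}=o(d),\qquad
\ip qz=-(\theta+O(\eps_j))d.
\end{equation}

\emph{Step 2: cancellation.}
Let \(r'=\xi'+W_{j+1}x'-B^\top b\). Since \(x_j\in\U_{j+1}\), we have
\((W_{j+1}-W_j)x_j=r_j\). Also \(\xi'-\xi_j=-\rho dh-\rho z\). Hence
\[
r'=r_j-\rho dh+(W_{j+1}-\rho I)z.
\]
Insert \eqref{residual} and
\(W_{j+1}-\rho I=qq^\top+H_j-\rho(I-Q_{j+1})\). This gives
\[
r'=\rho d\,(q-u-h)+\big((\alpha-\rho)d+\ip qz\big)q
+\big(H_j-\rho(I-Q_{j+1})\big)\Pi z.
\]
The coefficient of \(q\) in the middle term is
\((1-\rho-\theta+O(\eps_j))d=O(\eps_jd)\). By
\eqref{coherence}--\eqref{inn2} and \eqref{trial},
\[
\norm{r'}\le C\eps_jd,\qquad
\norm{r'}_\infty\le C\eps_j\beta_{j+1}d.
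\]

\emph{Step 3: the next iterate.}
The vectors \(\xi'-\xi_*\) and \(r'\) are small.
Lemma~\ref{lem:stability} gives \(\norm{x_{j+1}-x'}\le C\eps_jd\). With
\eqref{trial}, this yields
\[
\norm{x_{j+1}-x_j}=(\sqrt\theta+O(\eps_j))d,\qquad
\norm{(I-Q_{j+1})(x_{j+1}-x_j)}\le C\eps_jd.
\]
Since \(Q_{j+1}x_j=0\), the first assertion follows. Next,
\[
\zeta_{j+1}-\zeta_j=-\rho dh-r'-(W_{j+1}-\rho I)(x_{j+1}-x').
\]
Each term has maximum norm at most \(C\eps_j\beta_{j+1}d\). By
\eqref{soft}, the same bound holds for \(x_{j+1}-x_j\). By
\eqref{coherence}, it also holds for \((I-Q_{j+1})(x_{j+1}-x_j)\). The
difference of these two vectors is \(d_{j+1}u_{j+1}\).
\end{proof}

\begin{proposition}[Rate in the maximum norm]\label{prop:upper}
For \(K\le j\le t\ell_p\),
\[
\norm{x_j-x_*}_\infty+\norm{\xi_j-\xi_*}_\infty+\norm{r_j}_\infty
\le\theta^{j/2}p^{o(1)}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the Euclidean rate.}
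Lemma~\ref{lem:step} and \(\sum_j\eps_j=o(\log p)\) give
\begin{equation}\label{rate}
d_j\le\theta^{j/2}p^{1/2+o(1)}\qquad(K\le j\le J).
\end{equation}

\emph{Step 2: the initial subspaces.}
By \eqref{coherencestep} and \eqref{inn2},
\begin{equation}\label{betarec}
\beta_{j+1}^2\le(1+C\eps_j^2)\beta_j^2+C\norm{u_j}_\infty^2.
\end{equation}
Let \(j\le K\). The identity
\(\zeta_j=B^\top b-H_jx_j+\rho_j(I-Q_j)x_j\) gives
\(\norm{\zeta_j}_\infty\le C\beta_j\sqrt p\). By \eqref{soft} and
\eqref{coherence}, the same bound holds for \(x_j\) and for
\(Q_jx_j\). Lemma~\ref{lem:local} then gives
\(\norm{u_j}_\infty\le e^{CK}\beta_j\). Since \(K^2=o(\log p)\),
\[
\beta_{K+1}\le e^{CK^2}\beta_0\le p^{-1/2+o(1)}.
\]

\emph{Step 3: the later subspaces.}
For \(K\le j<J\), Lemma~\ref{lem:step} and \eqref{betarec} give
\[
\beta_{j+2}^2\le
\Big(1+C\eps_{j+1}^2+C\eps_j^2\frac{d_j^2}{d_{j+1}^2}\Big)\beta_{j+1}^2.
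\]
If \(\eps_j\) is below a fixed constant, then
\(d_j/d_{j+1}\le2/\sqrt\theta\). Only a bounded number of indices
violate this condition. For each of them, \eqref{rate} and the lower
bound in Lemma~\ref{lem:local} give \(d_j/d_{j+1}\le p^{o(1)}\). The
product of all the factors is thus \(p^{o(1)}\), and
\(\beta_{J+1}\le p^{-1/2+o(1)}\).

\emph{Step 4: summation.}
Equation \eqref{residual} gives
\(\norm{r_j}_\infty\le C\beta_{j+1}d_j\). Lemmas~\ref{lem:local}
and~\ref{lem:step} give
\[
\norm{\zeta_j-\zeta_*}_\infty\le C\beta_J\sum_{l=j}^{J-1}d_l+Cd_J.
\]
Both bounds are at most \(\theta^{j/2}p^{o(1)}\), by \eqref{rate} and
\(J\ge j+\ell_p\). Finally, \(x_j\) and \(\xi_j\) are coordinatewise
Lipschitz functions of \(\zeta_j\), by \eqref{soft}.
\end{proof}

\subsection{Tests attaining the thresholds}

\begin{proof}[Proof of Theorems~\ref{thm:rate}(b)
and~\ref{thm:resolution}(b)]
Take \(j=\lfloor(N-3)/2\rfloor\), so that
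\(\theta^{j/2}\asymp p^{-t/2}\). Proposition~\ref{prop:upper} proves
Theorem~\ref{thm:rate}(b). If \(\varphi_k(t)\le0\), the empty set
satisfies Theorem~\ref{thm:resolution}(b). We may therefore assume
\(\varphi_k(t)>0\).

\emph{Step 1: identification.}
For \(k=0\), return
\(I=\{i:|\xi_{j,i}|<\lambda-p^{-t/2+\eps/2}\}\). Since
\(\norm{\xi_j-\xi_*}_\infty\le p^{-t/2+o(1)}\), this set has both
required properties.

\emph{Step 2: restricted injectivity.}
For every consistent \(A\), we have \(Ax_j-b=y_j\) and
\(\xi_j+A^\top y_j=r_j\). If \(A\in\mathscr B_1\), then \(M=A^\top A\)
satisfies the assumptions of Lemma~\ref{lem:stability} with
\(\Lambda=L^2\), \(\kappa=\sigma^2\), and
\(n=\lfloor\bar\theta m\rfloor\). Check \eqref{count} at
\((x_j,\xi_j)\) with \(a=K^{-1/8}\). If it holds, return
\[
I=\{i:|\xi_{j,i}|<\lambda-C_0\norm{r_j}\}.
\]
Otherwise return the empty set. Lemma~\ref{lem:stability} makes this
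output valid at level \(1\). The check passes with high probability,
since \(\xi_j-\xi_*\) and \(r_j\) are small. Then \(I\) contains every
\(i\) with \(\eta_i>2C_0\norm{r_j}\), and
\(\norm{r_j}\le p^{(1-t)/2+o(1)}\).

\emph{Step 3: no rank assumption.}
Put \(s=\lambda/(\lambda+\norm{r_j}_\infty)\) and \(z=sy_j\). For every
consistent \(A\), we have \(A^\top z=s(r_j-\xi_j)\), so \(z\) is dual
feasible. The duality gap is the same for all such \(A\):
\[
G=P(x_j)-D(z)=\tfrac12(1-s)^2\norm{y_j}^2+(1-s)g(x_j)+s\ip{x_j}{r_j}.
\]
Strong concavity of \(D\) places each of their dual solutions within
distance \(\sqrt{2G}\) of \(z\). This is the Gap Safe sphere
\cite[Theorem~6]{Ndiaye}. Thus
\[
I=\{i:|B_i^\top z|+L_0\sqrt{2G}<\lambda\}
\]
is valid at level \(2\). With high probability it contains every \(i\)
with \(\eta_i>2L_0\sqrt{2G}\). Since
\(\norm{x_j}+\norm{y_j}\le C\sqrt p\), we have
\(G\le Cp\norm{r_j}_\infty\le p^{1-t/2+o(1)}\). Hence
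\(\sqrt{2G}\le p^{(2-t)/4+o(1)}\).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

On a Gaussian design, the optimal costs of finding the zeros of the
LASSO, certifying them under restricted injectivity, and certifying
them without a rank assumption are in the ratio \(2:3:6\). No choice of
solver or certificate removes the delay between these events. The Gap
Safe sphere with a rescaled residual is optimal to leading order among
rank-free certificates, provided it is combined with an optimal solver.
A faster certificate must use more information about the matrix, and
restricted injectivity halves the cost.

The results are asymptotic and concern independent Gaussian entries.
They count products in exact arithmetic. The model problems in
\eqref{iteration} are solved exactly, and their cost is not counted.
Column norms enter only through an upper bound, which may be
arbitrarily close to one. Access to a single column counts as a full
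product, so the bounds do not measure the arithmetic cost of coordinate
descent. They also do not give the hitting times of the exact flow or
resolvent in \cite{Saoud}, which are not defined by finitely many
products.

\end{document}
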